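\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem*{problem}{Problem}

\newcommand{\QLG}{Q_{\mathrm{LG}}}
\newcommand{\Tg}{\mathcal{T}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\G}{\boldsymbol{\Gamma}}

\title{A Counting Proof of the Conditional Saddle-Point Theorem for
Multi-player Perimeter-Defense Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the game in which defenders confined to the perimeter of a convex target face a smaller team of intruders who are no faster than they are. Shishika, Paulos and Kumar proposed a defense policy that discards some intruders and repeatedly assigns the rest to single defenders and to pairs. Their main theorem states that the policy is optimal whenever its removal step returns a configuration with all independent local game scores at most one. We give a short proof of this theorem for the same policy, with the assignments refreshed at sufficiently short time steps. One count of the players in an interval replaces the analysis of engagement types and their transitions. The original lemma on the removal of intruders is not needed, and an example shows that it is false in general.
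\end{abstract}

\section{Introduction}
\noindent
Guarding the boundary of a protected site is a natural task for a team of robots, and one would like to certify in advance how many intruders the team will stop. The question is a differential game \cite{Isaacs} whose state space is usually too large for a direct solution.

A common remedy is to solve small games and combine them. Chen, Zhou and Tomlin combine two-player games by maximum matching \cite{Chen}, and later work assigns small coalitions of pursuers \cite{Yan,Zhao}. For defenders confined to a convex perimeter, Shishika and Kumar solved the one vs.\ one and two vs.\ one games \cite{SK18,SK19}.

Building on those solutions, Shishika, Paulos and Kumar \cite{SPK} introduced the local game region (LGR) defense policy. Under a condition on the initial configuration, they showed that it is part of a saddle point \cite[Theorem~3 and Corollary~1]{SPK}. Their proof, the only one we know, follows the engagements through time. It introduces two special engagement types, examines the transitions by which they break up, and concludes that each intruder eventually has a defender of its own. A separate exchange argument counts the discarded intruders.

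This paper shows instead that two counting inequalities are preserved. Every intruder that threatens an interval of the perimeter claims a group of defenders inside it, and a descent in a binary tree turns these claims into distinct defenders. For a tiny interval around an arriving intruder, this is exactly capture. We never have to examine a transition, or show that a pincer maneuver ends.

The contributions are (i) this proof of the saddle-point theorem, under the hypothesis of \cite{SPK}; and (ii) a counterexample to the removal lemma \cite[Lemma~6]{SPK}, which our proof avoids. The policy, the scores, the lower bound, the use of Hall's theorem, and the idea of merging adjacent critical regions are due to \cite{SPK}. Merging tight sets is also standard in matching theory \cite{LP}, and keeping the state in a closed set by sampled feedback is a classical method \cite{KS}.

Section~\ref{sec:problem} states the game, and Section~\ref{sec:background} expresses the small games through intervals. Section~\ref{sec:local} gives the scores and the invariant. Section~\ref{sec:policy} proves the theorem, and Section~\ref{sec:example} presents the counterexample.

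\section{Problem Statement}\label{sec:problem}
\noindent
The target $\Tg\subset\mathbb{R}^2$ is a compact convex region with perimeter length $L$. There are $N_D$ defenders, who move along $\partial\Tg$ with speed at most $1$. There are $N_A<N_D$ intruders, who start outside $\Tg$ and move with speed at most $\nu\in(0,1]$. Everyone observes the state $\z$.

When a defender and an intruder meet, the intruder is captured and both leave the game. The score $Q$ counts the intruders that reach $\partial\Tg$ and are not captured on arrival.

\begin{problem}
For an initial state $\z_0$, find a saddle point of $Q(\z_0;\G_D,\G_A)$, where the defender strategy $\G_D$ minimizes and the intruder strategy $\G_A$ maximizes.
\end{problem}

\section{Background}\label{sec:background}
\noindent
We unroll the exterior of $\Tg$, i.e., pass to its universal cover. The perimeter becomes the real line, with arc length increasing counter-clockwise, and each player has copies at spacing $L$. The defender copies are numbered so that $s_i\le s_{i+1}$ and $s_{i+N_D}=s_i+L$. Counts on the line include all copies, and an assignment applies to all copies at once.

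The descriptions below restate the small games of \cite{SK18,SK19} in these coordinates. The Appendix verifies them for completeness.

\subsection{One vs.\ One Game}
\noindent
Let $\tau_a(b)$ be the least time in which intruder $a$ can travel to $b\in\mathbb{R}$. Its \emph{windows} and its \emph{arc} are
\begin{gather*}
J_a(b)=[\,b-\tau_a(b),\;b+\tau_a(b)\,],\\
I_a=[\ell_a,r_a]=\textstyle\bigcap_b J_a(b).
\end{gather*}
Thus $J_a(b)$ is the set of positions from which a defender can be at $b$ in time.

\begin{property}\label{prop:arc}
(i) The endpoints of arcs and windows move with speed at most $1$.
(ii) If $a$ is on the perimeter at $b$, then $I_a=J_a(b)=\{b\}$. Otherwise $I_a$ has length $|I_a|>0$.
(iii) If a shortest path to $b$ first meets the perimeter at $b'$, then $J_a(b')\subseteq J_a(b)$.
\end{property}

The winning region $\Rg_D(i)$ of defender $i$ is given by $s_i\in I_a$. Its left and right barriers are $\ell_a=s_i$ and $r_a=s_i$. The defender \emph{tracks} $a$ if it stays in $I_a$. Running at full speed toward the farther endpoint of $I_a$ achieves this for a time $|I_a|/4$, after which the direction is chosen again.

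\subsection{Two vs.\ One Game}
\noindent
A pair $i<j<i+N_D$ determines three regions:
\begin{align*}
\Rg_C(i,j)&:\quad J_a(b)\subset(s_i,s_j)\ \text{for some } b,\\
\Rg_I(i,j)&:\quad I_a\subset(s_i,s_j),\\
\text{implicit assignment zone}&:\quad I_a\supseteq[s_i,s_j].
\end{align*}
In the LGR $\Rg_C(i,j)$, the intruder can reach a point between the two defenders before either of them. In the larger region $\Rg_I(i,j)$, it is between them and beats each one separately. The implicit assignment zone is the part of $\Rg_D(i)\cap\Rg_D(j)$ bounded by the left barrier of $i$ and the right barrier of $j$, as in \cite[Sec.~V-A]{SPK}.

\section{Local Game Decomposition}\label{sec:local}

\subsection{Scores and the Lower Bound}
\noindent
For a bounded open interval $U$, let $n_D(U)$ count the defenders in $U$, let $n_A(U)$ count the intruders with a window in $U$, and let $\hat n_A(U)\ge n_A(U)$ count the intruders whose arc is in $U$. The \emph{local game score} and the \emph{independent local game score} of a pair are
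\begin{align*}
q_{ij}&=n_A\big((s_i,s_j)\big)-(j-i-1),\\
\hat q_{ij}&=\hat n_A\big((s_i,s_j)\big)-(j-i-1).
\end{align*}
The degenerate pairs $j=i+N_D$, also listed in \cite{SPK}, can be ignored: their scores are at most $N_A-(N_D-1)\le0$.

Let $\QLG$ be the maximum of $\sum\max\{q_{ij},0\}$ over families of disjoint LGRs. The strategy $\G_A^*$ picks a maximizing family. Each intruder in a region $\Rg_C(i,j)$ of the family runs at full speed to a point $b$ with $J_a(b)\subset(s_i,s_j)$.

\begin{theorem}[\cite{SPK}]\label{thm:low}
$Q(\z_0;\G_D,\G_A^*)\ge\QLG(\z_0)$ for all $\G_D$.
\end{theorem}
\begin{proof}
By Property~\ref{prop:arc}(iii), a defender that captures such an intruder starts in $J_a(b)$. It is therefore one of the $j-i-1$ defenders between $i$ and $j$. So at least $q_{ij}$ intruders of each region score, and the regions are disjoint.
\end{proof}

\subsection{Safe States}
\begin{definition}
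A state is \textbf{safe} if every bounded open interval $U$ satisfies
\begin{equation}\label{eq:safe}
n_A(U)\le n_D(U),\qquad \hat n_A(U)\le n_D(U)+1.
\end{equation}
\end{definition}

A \emph{run} $X=[i,j]$ is a set of $|X|=j-i+1\ge1$ consecutive defenders, and its \emph{span} is $[s_i,s_j]$. An intruder $a$ \emph{lies in} $X$ if $I_a\subset(s_i,s_j)$, and \emph{covers} $X$ if $I_a\supseteq[s_i,s_j]$. Let $\hat n(X)$ count the intruders lying in $X$.

\begin{lemma}\label{lem:safe}
A state is safe if and only if $\QLG=0$ and all $\hat q_{ij}\le1$. In that case $\hat n(X)\le|X|-1$ for every run, with strict inequality if $|X|>N_D$.
\end{lemma}
\begin{proof}
Note that $\QLG=0$ means that all $q_{ij}\le0$. Taking $U=(s_i,s_j)$ shows that safety implies the score conditions.

Conversely, these conditions give $\hat n(X)\le|X|-1$ for $|X|\le N_D$. Appending $N_D$ defenders to a run admits at most one more copy of each intruder. As $N_A<N_D$, the inequality is strict for longer runs. Given $U=(u,v)$, take the last $i$ with $s_i\le u$ and the first $j$ with $s_j\ge v$, so that $n_D(U)=j-i-1$. Then \eqref{eq:safe} follows from the score conditions if $j<i+N_D$, and from the strict inequality otherwise.
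\end{proof}

\section{The LGR Defense Policy}\label{sec:policy}

\subsection{The Algorithm}
\noindent
The policy $\G_D^*$ of \cite[Algorithms 1--4]{SPK} has three parts. The first is run once. The other two are run at every time step, in the virtual game without the discarded intruders.

\smallskip\noindent
\textbf{Removal.} Scan the intruders, and discard each one whose deletion lowers the current $\QLG$. Return when $\QLG=0$.

\smallskip\noindent
\textbf{Pairing.} While some $\hat q_{ij}=1$, select such a pair with $j-i$ largest. Assign to it an intruder in $\Rg_I(i,j)\setminus\Rg_C(i,j)$, and recompute the scores without that intruder. Every selected pair performs the pincer maneuver $\dot s_i=1$, $\dot s_j=-1$.

\smallskip\noindent
\textbf{Matching.} Call a defender \emph{free} if it belongs to no selected pair, and a selected pair \emph{free} if it shares no defender with a larger one. Join each unassigned intruder to the free defenders and free pairs that it covers, and take a maximum matching. A matched single defender tracks its intruder.

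\smallskip
All ties may be broken arbitrarily, and idle defenders may move arbitrarily.

In \cite{SPK} the assignments are refreshed continually, with no step size specified. We make this precise by allowing any division of time into steps $[t,t+\delta)$ with
\begin{equation}\label{eq:step}
0<\delta\le\tfrac14\min\nolimits_a|I_a(t)|,
\end{equation}
where $a$ ranges over the intruders still in the virtual game. For instance, take the smaller of this bound and any fixed positive number. By Property~\ref{prop:arc}(ii), these steps accumulate only at the finitely many times when an intruder arrives, so the play is well defined.

\subsection{Performance Guarantees}
\noindent
We first describe the assignments at one instant. A \emph{block} is the run $B=[i,j]$ of a selected pair, and $a_B$ is its intruder. A \emph{node} is a block or a single defender.

\begin{lemma}\label{lem:tree}
In a safe state, Pairing is well defined, and any two nodes are nested or disjoint. The intruder $a_B$ lies in no block properly contained in $B$.
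\end{lemma}
\begin{proof}
Let $\hat n$ count only the intruders not yet assigned, and call $X$ \emph{tight} if $\hat n(X)=|X|-1$. By Lemma~\ref{lem:safe}, the tight runs are the single defenders and the runs with $\hat q_{ij}=1$. If two tight runs share a defender, then
\[
\hat n(X\cup Y)\ge\hat n(X)+\hat n(Y)-\hat n(X\cap Y)\ge|X\cup Y|-1,
\]
so their union is tight. Hence the maximal tight runs partition the defenders.

Pairing selects a part $B$ of this partition, and $a_B$ exists because $q_{ij}\le0<\hat q_{ij}$. Assigning $a_B$ creates no tight run and leaves the other parts tight. It therefore splits $B$ into two or more parts, its \emph{children}. This continues until all parts are single defenders, which gives the nesting. A child is tight without $a_B$, so $a_B$ cannot lie in it, by Lemma~\ref{lem:safe}.
\end{proof}

By the nesting, no defender is first in one block and last in another, so the pincer maneuvers are compatible. Call the first and last children of $B$ its \emph{ends}, $B^-$ and $B^+$. The free nodes are exactly those that are not an end of any block.

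\begin{lemma}\label{lem:match}
In a safe state, Matching matches every unassigned intruder.
\end{lemma}
\begin{proof}
A \emph{row} is the initial partition above, or the sequence of children of a block. Put each unassigned intruder in the row of the smallest block in which it lies, or in the initial row if there is none. We match within each row $\dots,X_k,X_{k+1},\dots$ separately.

For an intruder of the row, take the minimal union $X_k\cup\dots\cup X_m$ in which it lies. Then $k<m$, and by minimality it covers the free nodes $X_{k+1},\dots,X_{m-1}$. Keep only these edges. By Hall's theorem \cite{Hall}, all intruders of the row can be matched unless some set $W$ of them has fewer than $|W|$ neighbors. A minimal such $W$ forms a connected graph with its neighbors, so these are consecutive around the perimeter.

When the row was formed, each of its nodes $X$ held $|X|-1$ unassigned intruders, none in $W$. If the neighbors are all $M$ nodes of the initial row around the perimeter, then $N_A\ge(N_D-M)+(M+1)$, which is false. Otherwise they form a possibly empty sequence $X_{k+1},\dots,X_{m-1}$, where $|W|\ge m-k$ and a copy of each member of $W$ lies in $Y=X_k\cup\dots\cup X_m$. When the row was formed we thus had
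\[
\hat n(Y)\ge|Y|-(m-k+1)+(m-k)=|Y|-1.
\]
So $Y$ was tight, contrary to the maximality of $X_k$.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:step}
If a time step starts in a safe state, then the state is safe throughout the step.
\end{lemma}
\begin{proof}
Keep the labels and nodes from the start of the step. The span of each block $B=[i,j]$ contracts at unit speed from both sides. It starts longer than $|I_{a_B}|\ge4\delta$, so it does not collapse, and it keeps containing the spans of its ends. By Property~\ref{prop:arc}(i), an inequality $e\le s_i$ or $e\ge s_j$ persists for any endpoint $e$ of an arc or window. Hence, throughout the step:
\begin{itemize}
\item[(a)] Every matched intruder covers its node. (For a single defender, this is tracking.)
\item[(b)] The intruder $a_B$ has no window in $(s_i,s_j)$, and lies in no block properly contained in $B$.
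\item[(c)] The span of $B^-$ is contained in $[s_i,r_{a_B}]$, and that of $B^+$ in $[\ell_{a_B},s_j]$.
\end{itemize}
To check (c), suppose first that $B^-=[i,k]$ is a block. Initially $a_B$ lies in $B$ but not in $B^-$, so $r_{a_B}\ge s_k$, and this persists. If $B^-$ is a single defender, then $r_{a_B}-s_i$ starts above $4\delta$ and loses at most $2\delta$. The case of $B^+$ is symmetric.

Now fix a time in the step and an interval $U=(u,v)$. Each intruder whose arc is in $U$ acts as follows. A matched intruder \emph{claims} its node. The intruder of a block $B=[i,j]$ claims $B^-$ if $u<s_i$, and otherwise claims $B^+$ if $s_j<v$. In the remaining case $U\subseteq(s_i,s_j)$ it claims nothing, and we call it \emph{exceptional}.

By (a) and (c), every claimed node has its span in $U$. No node is claimed twice. Every block $B$ has an unclaimed end, since only $a_B$ can claim an end of $B$. From each claimed node, descend through unclaimed ends until a single defender is reached. This defender is in $U$, and the starting node is the smallest claimed node that contains it. Different claims therefore lead to different defenders, and there are at most $n_D(U)$ claims.

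By (b), an exceptional intruder has no window in $U$. This gives $n_A(U)\le n_D(U)$. If $a_B$ and $a_{B'}$ were both exceptional, then both spans would contain $U$, also at the start of the step. The blocks would be nested, say $B'\subsetneq B$, and $a_B$ would lie in $B'$, contrary to (b). This gives $\hat n_A(U)\le n_D(U)+1$.
\end{proof}

\begin{theorem}\label{thm:zero}
If $\QLG(\z_0)=0$ and all $\hat q_{ij}(\z_0)\le1$, then no intruder scores against $\G_D^*$ with time steps \eqref{eq:step}.
\end{theorem}
\begin{proof}
Suppose that an intruder is on the perimeter at $b$ in a safe state. It has the window $\{b\}$, so \eqref{eq:safe} for a small $U\ni b$ puts a defender at $b$, and the intruder is captured. Deleting the two players lowers the three counts of any interval equally, so the state remains safe. It thus suffices to show that the state is always safe.

A limit of safe states is safe. Indeed, if $U$ violates \eqref{eq:safe}, then a slightly smaller interval violates it in all nearby states. The initial state is safe by Lemma~\ref{lem:safe}. If there were unsafe times, the state would therefore be safe up to and including their infimum $t^*$. Lemma~\ref{lem:step}, applied to the step containing $t^*$, would extend safety beyond $t^*$, a contradiction.
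\end{proof}

\subsection{Saddle-Point Equilibrium}
\noindent
We can now deduce the main theorem of \cite{SPK}.

\begin{theorem}\label{thm:main}
Suppose that Removal, applied to $\z_0$, returns a configuration with all $\hat q_{ij}\le1$. Then $\G_D^*$ with time steps \eqref{eq:step} satisfies
\[
Q(\z_0;\G_D^*,\G_A)\le\QLG(\z_0)\quad\text{for all }\G_A.
\]
\end{theorem}
\begin{proof}
Each discard lowers the nonnegative integer $\QLG$, so at most $\QLG(\z_0)$ intruders are discarded. Removal returns only when $\QLG=0$. By Theorem~\ref{thm:zero}, none of the other intruders scores.
\end{proof}

The bound is unaffected if a discarded intruder consumes a defender by running into it. The virtual game then continues with that defender simulated, so one capture is gained and at most one is lost.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, all $\G_D$ and $\G_A$ satisfy
\[
Q(\G_D^*,\G_A)\le Q(\G_D^*,\G_A^*)=\QLG(\z_0)\le Q(\G_D,\G_A^*).
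\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:low} and~\ref{thm:main}.
\end{proof}

\section{An Example on the Removal Step}\label{sec:example}
\noindent
The hypothesis of Theorem~\ref{thm:main}, here as in \cite{SPK}, concerns the output of Removal and so presupposes that there is one. Lemma~6 of \cite{SPK} asserts in addition that one can always reach $\QLG=0$ by deleting $\QLG(\z_0)$ intruders. We did not use this assertion, and it can fail.

Let $\Tg$ be the unit disk and $\nu=1$. Place nine defenders at the angles $45^\circ$, $60^\circ$ and $75^\circ$ modulo $120^\circ$. Place two intruders at each of three \emph{sites}, at radius $2$ and angles $0^\circ$, $120^\circ$ and $240^\circ$. Every window has length at least $2$ and contains the angle of its site.

An interval around a site with at most one defender inside has length at most $105^\circ=7\pi/12<2$. So an LGR containing one site has at least two inner defenders. An LGR containing two or three sites has at least three or six, respectively. A positive score therefore equals $1$ and requires exactly two sites. Any two such LGRs share a site, so $\QLG\le1$.

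The sites at $0^\circ$ and $120^\circ$ are at distance $\sqrt3<7\pi/12$ from the perimeter point at $60^\circ$. Hence the LGR between the defenders at $-45^\circ$ and $165^\circ$ has score $4-3=1$, and so do its two rotations. Deleting any one intruder leaves one of these three scores unchanged. Thus $\QLG=1$ both before and after the deletion, and Removal never meets its exit condition. The example lies outside the hypothesis of Theorem~\ref{thm:main}.

\section{Conclusion}
\noindent
This paper proves the saddle-point theorem for the LGR defense policy by showing that the inequalities \eqref{eq:safe} are preserved. The implicit assignment of \cite{SPK} appears as a matched block, and the sequential paired defense as a block with another block for an end. The count in Lemma~\ref{lem:step} handles both at once. It does not determine the value of the game when Removal fails to return or leaves some $\hat q_{ij}\ge2$.

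\section*{Appendix}
\noindent
This appendix concerns only the single-intruder background, which \cite{SPK} takes from \cite{SK18,SK19}.

\subsection*{A. Proof of Property~\ref{prop:arc}}
By the triangle inequality, each $\tau_a(b)$ changes at rate at most $1$. The same then holds for $\ell_a=\sup_b(b-\tau_a(b))$ and $r_a=\inf_b(b+\tau_a(b))$, which proves (i).

The nearest-point projection $P$ onto the convex set $\Tg$ satisfies
\[
\|Px-Py\|^2+\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2.
\]
It thus lengthens no path, and strictly shortens a path from outside $\Tg$ to $\partial\Tg$. Since $\nu\le1$, in (iii) we get $\tau_a(b)\ge\tau_a(b')+|b-b'|$, which is the stated inclusion.

Likewise, every window contains the projection $p$ of the intruder. If $a$ is on the perimeter, then $J_a(p)=\{p\}$. Otherwise $p$ is interior to every window. The points $b'$ in (iii) are reached by straight segments, so they form a bounded set. As $\tau_a$ is continuous, $\ell_a$ and $r_a$ are attained, and $\ell_a<p<r_a$. This proves (ii).

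\subsection*{B. The Winning Regions}
A single defender at $s\in I_a$ wins by tracking. If no copy of the arc contains $s$, then for some copy the two margins $\ell_a-s$ and $s+L-r_a$ exceed some $\varepsilon>0$. Running straight to a point that attains $\ell_a$ makes $\ell_a$ grow at unit speed, so neither the first margin nor the sum of the margins decreases. The symmetric run protects the second margin. By switching whenever the unprotected margin falls to $\varepsilon$, the intruder keeps both at least $\varepsilon$. By convexity, its distance $d$ to $\Tg$ satisfies $\dot d\le-\nu d/(d+\operatorname{diam}\Tg)$. Once $d<\nu\varepsilon$, it runs to $p\in I_a$ and scores. This identifies $\Rg_D$, and with it $\Rg_I$ and the implicit assignment zone.

Against two defenders, an intruder with a window in $(s_i,s_j)$ wins by running to the center of that window. If its arc is in $(s_i,s_j)$ but no window is, then the three-player state is safe. The defenders then win by Theorem~\ref{thm:zero}, whose proof uses only the interval descriptions. This identifies $\Rg_C$.

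\begin{thebibliography}{10}

\bibitem{Isaacs}
R.~Isaacs, \emph{Differential Games}. Wiley, 1965.

\bibitem{Chen}
M.~Chen, Z.~Zhou, and C.~J. Tomlin, ``Multiplayer reach-avoid games via pairwise outcomes,'' \emph{IEEE Trans. Automatic Control}, 2017. arXiv:1611.00450.

\bibitem{Yan}
R.~Yan, Z.~Shi, and Y.~Zhong, ``Task assignment for multiplayer reach-avoid games in convex domains via analytical barriers,'' arXiv:1904.02789, 2019.

\bibitem{Zhao}
T.~Zhao and Z.~Ji, ``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.

\bibitem{SK18}
D.~Shishika and V.~Kumar, ``Local-game decomposition for multiplayer perimeter-defense problem,'' in \emph{IEEE Conf. Decision and Control}, 2018.

\bibitem{SK19}
D.~Shishika and V.~Kumar, ``Perimeter-defense game on arbitrary convex shapes,'' arXiv:1909.03989, 2019.

\bibitem{SPK}
D.~Shishika, J.~Paulos, and V.~Kumar, ``Cooperative team strategies for multi-player perimeter-defense games,'' arXiv:1912.04342, 2019.

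\bibitem{LP}
L.~Lov\'asz and M.~D. Plummer, \emph{Matching Theory}. North-Holland, 1986.

\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{Hall}
P.~Hall, ``On representatives of subsets,'' \emph{J. London Math. Soc.}, vol.~10, pp.~26--30, 1935.

\end{thebibliography}
\end{document}
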